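# Spatial Diversification and the Probability of Ruin: A Sharp Logarithmic Bound for Isotropic Convex Catastrophes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether moving insured locations apart, so that no distance between two of them decreases, lowers the probability of ultimate ruin. Catastrophes are assumed to form a Poisson process with uniformly distributed epicenters and orientations in the plane and with convex damage zones. Premiums carry a positive loading. For concentric circular zones the answer is positive. For long rectangular tracks it is negative: with a small loading and sufficiently many locations, the probability of ruin can rise from nearly 0 to nearly 1, although no covariance between locations increases.

The main result determines the size of this effect. Let $n$ be the smaller of the number of locations and the largest elongation of a zone. Multiplying the initial reserve by $\Lambda$ limits the increase of the ruin probability to $C(1+\ln n)/\Lambda$, where $C$ is an absolute constant. In the worst case, a factor of smaller order than $\ln n$ gives asymptotically no protection.

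**Keywords:** Catastrophes, Insurance, Spatial diversification, Ruin probability, Nonsmooth risk functions, Kneser–Poulsen inequality, Kakeya sets.

## 1 Introduction

One catastrophe damages many neighboring properties, so the safety of an insurer depends on where its policies are located. Ermoliev, Ermolieva, MacDonald and Norkin [11] built a portfolio model around this fact. They trace the dependence among claims to the clustering of property and to the geographical patterns of events, and they control insolvency through nonsmooth risk functions. The gains in their experiments are attributed to better spatial diversification.

This suggests a question. Suppose that the same properties, with the same contracts, are placed so that every two of them are at least as far apart as before. Call the new configuration an *expansion* of the old one. Is the insurer safer? If not, how much additional capital can it need?

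Existing results do not settle the question. Koch [14], [15] studies spatial diversification under dilations of a region, through the variance and the asymptotic behavior of one-period risk measures. Classical ordering results [5] compare ruin probabilities once the claims are known to be ordered in the convex sense. For two arbitrary configurations of $m$ locations, such arguments show only that an $m$-fold reserve is sufficient (Remark 2.1).

Expansions have been studied more closely in geometry. Bezdek and Connelly [6] proved the planar Kneser–Poulsen conjecture: expanding the centers of discs cannot decrease the area of their union. Entropic versions are treated in [1], [2], [3]. The inequality fails for translates of convex sets other than ellipses (see [6], [18]). Many catastrophes, such as tornadoes and hailstorms, have elongated zones of varying direction. To our knowledge, no comparison of ruin probabilities under expansions has been given for them.

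The aim of this paper is to provide such a comparison for homogeneous, isotropic Poisson catastrophes with convex zones. Let $\psi_p(u)$ be the probability of ultimate ruin for configuration $p$ and initial reserve $u$. We prove that every expansion $p'$ of $p$ satisfies
$$
\psi_{p'}(v)\le \psi_p(u)+\frac{C(1+\ln n)}{v}\int_0^u\psi_p(s)\,ds,\qquad u,v>0 .
$$
Here $n=\min\{m,A\}$, and $A$ is the supremum of the ratio of diameter to width over the zones. The constant $C$ does not depend on the property values, the coverages, the distribution of magnitudes or the loading. We also prove that $\ln n$ cannot be replaced by any quantity of smaller order.

The logarithm is the one that appears in the Kakeya problem. Our upper bound uses the second moment method of Córdoba [7] and Mattila [17], and our example is a variant of the classical triangle constructions (see [13]). The second moment method needs a bound on the concentration of mass, which a portfolio need not satisfy. The main step is to extract from an arbitrary portfolio a part that does satisfy such a bound, in such a way that both this part and the remainder are controlled by the original ruin probabilities.

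Section 2 describes the model. Section 3 proves the comparison. Section 4 shows that its order is sharp and draws the consequence for optimal coverages. Section 5 treats circular zones, and Section 6 contains concluding remarks.

## 2 Spatial Risk Model

### 2.1 Catastrophes and Risk Reserves

We use a stationary, continuous time version of the model in [11] and follow one insurer. Its locations form a configuration $p=(p_1,\dots,p_m)$ of points of $\mathbb R^2$, not necessarily distinct.

A catastrophe $\omega=(a,g)$ has a type $a$, taken from a $\sigma$-finite measure space with measure $\nu$, and a position $g$. The position is a rigid motion $gy=x+O_\varphi y$, where $x$ is the epicenter and $O_\varphi$ is the rotation by $\varphi\in[0,2\pi)$. Put $dg=dx\,d\varphi/2\pi$. Catastrophes form a Poisson process with intensity $\mu(d\omega)=\nu(da)\,dg$ per unit time. The symbol $|\cdot|$ denotes the length of a vector, the area of a planar set, or the $dg$-measure of a set of motions.

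Type $a$ has a severity profile $I_a:\mathbb R^2\to[0,\infty)$, and the claim caused by $\omega$ is
$$
X_p(\omega)=\sum_{j=1}^m f_j\bigl(a,I_a(g^{-1}p_j)\bigr).
$$
The function $f_j$ combines the value, the vulnerability and the coverage of location $j$. Proportional coverages, deductibles and caps are all allowed. All functions are jointly measurable. Assume that

(i) the *zones* $\{I_a\ge s\}$, $s>0$, are compact and convex;

(ii) each $f_j(a,\cdot)$ is finite, nondecreasing and left-continuous, with $f_j(a,0)=0$;

(iii) the expected claim per unit time, $b=\int X_p\,d\mu$, is positive and finite.

Under $dg$ the point $g^{-1}p_j$ is distributed according to Lebesgue measure, so $b$ does not depend on $p$. For a loading $\theta>0$, the risk reserve and the probability of ruin are
$$
R_p(t)=u+(1+\theta)bt-\sum_{t_i\le t}X_p(\omega_i),\qquad
\psi_p(u)=\mathbf P\{\inf_{t\ge0}R_p(t)<0\},
$$
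where $(t_i,\omega_i)$ are the points of the Poisson process.

The *elongation* of a convex set of positive area is its diameter divided by its minimal width. Let $A\in[1,\infty]$ be the supremum of the elongations of all zones of positive area, and put $n=\min\{m,A\}$.

**Definition 2.1** Let $D\ge1$. Configuration $p'$ is a *$D$-expansion* of $p$ if $|p'_i-p'_j|\ge D|p_i-p_j|$ for all $i,j$. A $1$-expansion is called an expansion.

### 2.2 Probability of Ruin and Risk Functions

Define the risk functions
$$
H_p(u)=\int (X_p-u)^+\,d\mu,\qquad J_p(u)=\int_0^uH_p(s)\,ds .
$$
The function $H_p$ underlies the insolvency penalty of [11]. Suppose that $X_p$ vanishes outside a set of catastrophes of finite measure $\lambda$, and let $\tau$ be the time of the first catastrophe in that set. Then
$$
\mathbf E\min\{0,R_p(\tau)\}=-\int_0^\infty e^{-\lambda t}H_p\bigl(u+(1+\theta)bt\bigr)\,dt .
$$

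We use the Pollaczek–Khinchine formula (see [5], and [12] for the case of infinitely many small claims). It states that
$$
\psi_p(u)=\mathbf P\{M_p>u\},\qquad M_p=Y_1+\dots+Y_N, \tag{1}
$$
where all variables in the sum are independent and
$$
\mathbf P\{Y_i>s\}=\frac{H_p(s)}{b},\qquad \mathbf P\{N=k\}=(1-\rho)\rho^k\ \ (k\ge0),\qquad \rho=\frac1{1+\theta}.
$$
In particular,
$$
\rho H_p(u)/b\le\psi_p(u)\le\rho . \tag{2}
$$
The following bounds are of a classical kind [8], [10]. We include the short proof.

**Lemma 2.1** *For $u>0$,*
$$
H_p(u)\le \theta b\,\frac{\psi_p(u)}{1-\psi_p(u)}\le\frac{J_p(u)}{u}, \tag{3}
$$
$$
J_p(u)\le\frac{2\theta b}{1-\psi_p(u)}\int_0^u\psi_p(s)\,ds . \tag{4}
$$

**Proof.** Split the event $\{M_p>s\}$ according to the first partial sum that exceeds $s$. Since $\mathbf P\{N>k\}=\mathbf P\{N=k\}/\theta$, this gives
$$
\theta b\,\psi_p(s)=\mathbf E[H_p(s-M_p);\,M_p\le s].
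$$
The function $H_p$ is nonincreasing, so the first inequality in (3) follows. Integration over $s\in[0,z]$ gives
$$
\theta b\int_0^z\psi_p(s)\,ds=\mathbf E[J_p(z-M_p);\,M_p\le z].
$$
For $z=u$ the left side is at least $\theta bu\psi_p(u)$, and the right side is at most $J_p(u)(1-\psi_p(u))$. This completes (3). For $z=2u$ the left side is at most $2\theta b\int_0^u\psi_p$, and the right side is at least $J_p(u)(1-\psi_p(u))$. This gives (4). ∎

**Remark 2.1** Let $C_j$ be the claim at location $j$. Its distribution under $\mu$ does not depend on the configuration. Hence for any $p,p'$,
$$
H_{p'}(ms)\le\sum_j\int(C_j-s)^+d\mu\le H_p(s),
$$
and (1) gives $\psi_{p'}(mu)\le\psi_p(u)$.

## 3 Probability of Ruin under Expansions

### 3.1 Finitely Many Zones

Let $p'$ be a $D$-expansion of $p$, and fix $u>0$. In this subsection there is one type of catastrophe, $\mu=dg$, and the claims are finite sums
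$$
X_p=\sum_e c_e\mathbf 1_{E_e},\qquad X_{p'}=\sum_e c_e\mathbf 1_{E'_e}. \tag{5}
$$
Each index $e$ has a weight $c_e\ge0$, a location $j(e)$ and a zone $K_e$ of positive area. We write $p_e=p_{j(e)}$, $p'_e=p'_{j(e)}$ and
$$
E_e=\{g: g^{-1}p_e\in K_e\},\qquad E'_e=\{g: g^{-1}p'_e\in K_e\}.
$$
Thus $|E_e|=|E'_e|=|K_e|$.

Write $h\preceq e$ if $K_h\subseteq K_e$. The zones are level sets of one profile, so any two indices are comparable. Let $w_e$ and $d_e$ be the minimal width and the diameter of $K_e$.

The first lemma removes the concentrated part of the portfolio at a cost of at most $H_p(u)$. Its proof is the tight set argument for polymatroids [9].

**Lemma 3.1** *There are numbers $0\le\beta_e\le c_e$ such that*
$$
\sum_{e\in S}\beta_e|K_e|\le u\,\Bigl|\bigcup_{e\in S}E_e\Bigr|\quad\text{for every set } S \text{ of indices}, \tag{6}
$$
$$
\sum_e(c_e-\beta_e)|K_e|\le H_p(u). \tag{7}
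$$

**Proof.** The vectors with $0\le\beta_e\le c_e$ that satisfy (6) form a nonempty compact set. Choose one that maximizes $\sum\beta_e$, and call $S$ tight if (6) holds with equality.

The right side of (6) minus the left side is a nonnegative submodular function of $S$. Hence a union of tight sets is tight. Let $S_*$ be the largest tight set and $G=\bigcup_{e\in S_*}E_e$. If $e\notin S_*$, then $\beta_e=c_e$, since otherwise $\beta_e$ could be increased. Therefore
$$
\sum_e(c_e-\beta_e)|K_e|=\sum_{e\in S_*}c_e|E_e|-u|G|\le\int_G(X_p-u)\,dg\le H_p(u).\qquad∎
$$

Fix these $\beta_e$. We next estimate the weight of close pairs in the original configuration. For $z\ge0$ put
$$
r_e(z)=\frac{\min\{zw_e,d_e\}}{D},\qquad S_e(z)=\{h\preceq e:\ |p_h-p_e|\le r_e(z)\},
$$
$$
Q(z)=\sum_e\beta_e\sum_{h\in S_e(z)}\beta_h|K_h| .
$$

**Lemma 3.2** *For all $z\ge0$,*
$$
Q(z)\le 64\Bigl(1+\frac{4\pi}{D}\min\{z,nD\}\Bigr)J_p(u).
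$$

**Proof.** *Enlarged zones.* Fix $z$, and let $\tilde K_e$ be the closed $r_e(z)$-neighborhood of $K_e$. Width and diameter are monotone under inclusion, so the convex sets $\tilde K_e$ are again nested.

The perimeter of $K_e$ is at most $\pi d_e$. Its area is at least $w_ed_e/2$, as one sees from the two largest inscribed triangles on the two sides of a diameter. Since $r_e\le d_e$, Steiner's formula gives
$$
|\tilde K_e|\le|K_e|+2\pi d_er_e\le\Bigl(1+\frac{4\pi}{D}\min\{z,A\}\Bigr)|K_e| . \tag{8}
$$
The set $\tilde E_e=\{g:g^{-1}p_e\in\tilde K_e\}$ contains $E_h$ for every $h\in S_e(z)$. By (6),
$$
\alpha_e:=\frac1{|\tilde K_e|}\sum_{h\in S_e(z)}\beta_h|K_h|\le u . \tag{9}
$$

*A covering estimate.* We claim that for every $s>0$,
$$
\sum_{e:\,\alpha_e>s}\beta_e|K_e|\le2H_p(s/32). \tag{10}
$$
Fix the orientation $\varphi$ and regard $X_p$ as a function of $x$. The section of $\tilde E_e$ is $T_e=p_e-O_\varphi\tilde K_e$. It contains the sections of all $E_h$ with $h\in S_e(z)$, so
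$$
\int_{T_e}X_p\,dx\ge\alpha_e|T_e| .
$$
Let $G$ be the union of the sets $T_e$ with $\alpha_e>s$. As in Vitali's covering lemma, go through these sets from the largest to the smallest, and select each one that is disjoint from those already selected.

A rejected set meets a selected set $T$ and is a translate of a subset of $T$. It therefore lies in $T+(T-T)$. This set has area at most $16|T|$, because a planar convex body $C$ with centroid at the origin satisfies $-C\subseteq2C$. Summing over the selected sets gives $|G|\le(16/s)\int_GX_p\,dx$. Consequently
$$
\int\Bigl(X_p-\frac s{32}\Bigr)^+dx\ \ge\ \int_GX_p\,dx-\frac s{32}|G|\ \ge\ \frac12\int_GX_p\,dx\ \ge\ \frac12\sum_{e:\,\alpha_e>s}\beta_e|K_e| .
$$
The last step uses $E_e\subseteq\tilde E_e$. Averaging over $\varphi$ proves (10).

By (9) and (10),
$$
\sum_e\alpha_e\beta_e|K_e|\le\int_0^u2H_p(s/32)\,ds=64J_p(u/32)\le64J_p(u). \tag{11}
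$$
Since $Q(z)=\sum_e\alpha_e\beta_e|\tilde K_e|$, inequality (8) now gives
$$
Q(z)\le64\Bigl(1+\frac{4\pi}{D}\min\{z,A\}\Bigr)J_p(u). \tag{12}
$$

*The number of locations.* Put $F_j=\sum_{e:\,j(e)=j}\beta_e\mathbf 1_{K_e}$. For $h\preceq e$ we have $|K_h|=|K_h\cap K_e|$. The Cauchy–Schwarz inequality and (12) with $z=0$ give
$$
Q(z)\le\int_{\mathbb R^2}\Bigl(\sum_jF_j\Bigr)^2\le m\sum_j\int_{\mathbb R^2}F_j^2\le2mQ(0)\le128\,mJ_p(u). \tag{13}
$$
If $\min\{z,A\}\le nD$, the lemma follows from (12). Otherwise $n=m$ and $z>mD$, and it follows from (13). ∎

Now place the retained part of the portfolio at the new locations. Put
$$
Z=\sum_e\beta_e\mathbf 1_{E'_e},\qquad \kappa=900\Bigl(1+\frac{\ln n}{D}\Bigr). \tag{14}
$$

**Lemma 3.3** *We have $\int Z^2\,dg\le2\kappa J_p(u)$.*

**Proof.** Let $U$ be uniform on $(0,1)$. Take $y\in K_e$ and a vector $\xi$ of length $r>0$ with uniformly distributed direction. If $y+\xi\in K_e$, then $r\le d_e$. Moreover, the component of $\xi$ across the narrowest strip containing $K_e$ is at most $w_e$ in absolute value. The latter event has probability
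$$
\frac2\pi\arcsin\min\{1,w_e/r\}\le\min\{1,w_e/r\}.
$$
Hence
$$
\mathbf P\{y+\xi\in K_e\}\le\mathbf P\bigl\{r\le\min\{w_e/U,d_e\}\bigr\},
$$
and this also holds for $r=0$.

Let $h\preceq e$. Substitute $y=g^{-1}p'_h$, and use $K_h\subseteq K_e$ and $|p'_e-p'_h|\ge D|p_e-p_h|$. This gives
$$
|E'_h\cap E'_e|=\int_{K_h}\mathbf P\{y+O_{-\varphi}(p'_e-p'_h)\in K_e\}\,dy\le|K_h|\;\mathbf P\{h\in S_e(1/U)\},
$$
where $\varphi$ is uniform. Any two indices are comparable, so
$$
\int Z^2dg\le2\sum_e\sum_{h\preceq e}\beta_e\beta_h|E'_h\cap E'_e|\le2\,\mathbf EQ(1/U).
$$
We have $\mathbf E\min\{1/U,nD\}=1+\ln n+\ln D$ and $1+\ln D\le D$. Lemma 3.2 therefore gives
$$
\mathbf EQ(1/U)\le64\Bigl(1+4\pi+\frac{4\pi\ln n}{D}\Bigr)J_p(u)\le\kappa J_p(u).\qquad∎
$$

### 3.2 General Case

**Theorem 3.1** *In the model of Section 2.1, under assumptions (i)–(iii), let $p'$ be a $D$-expansion of $p$ and let $\kappa$ be given by (14). Then for all $u,v>0$ and every loading $\theta>0$,*
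$$
J_{p'}(v)\le vH_p(u)+\kappa J_p(u), \tag{15}
$$
$$
\psi_{p'}(v)\le\psi_p(u)+\frac{2\kappa}{v}\int_0^u\psi_p(s)\,ds . \tag{16}
$$
*In particular, $\psi_{p'}(\Lambda u)\le\psi_p(u)+2\kappa/\Lambda$ for every $\Lambda>0$.*

**Proof of Theorem 3.1.** Put $\Phi_v(x)=\int_0^v(x-s)^+ds$, so that $J_{p'}(v)=\int\Phi_v(X_{p'})\,d\mu$. The function $\Phi_v$ is $v$-Lipschitz and satisfies $\Phi_v(x)\le x^2/2$. For claims of the form (5) we have $0\le Z\le X_{p'}$, and therefore
$$
\Phi_v(X_{p'})\le v(X_{p'}-Z)+Z^2/2 .
$$
Integrating, and applying (7) and Lemma 3.3, we obtain (15) in this case.

In general, fix a type $a$ and replace $I_a$ by $\min\{k,2^{-k}\lfloor2^kI_a\rfloor\}$. After zones of zero area are discarded, the claims take the form (5) almost everywhere. The indices are pairs $e=(j,l)$, with
$$
K_e=\{I_a\ge l2^{-k}\},\qquad c_e=f_j(a,l2^{-k})-f_j(a,(l-1)2^{-k}).
$$
By (ii) these claims increase to the original ones as $k\to\infty$. Each term of (15) is the integral of a continuous nondecreasing function of the claim. Monotone convergence gives (15) for type $a$, and integration with respect to $\nu$ gives (15) in full.

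Now write $x=\psi_{p'}(v)$ and $y=\psi_p(u)$, and let $\eta$ be the last term of (16). By (3), (15) and (4),
$$
\frac{x}{1-x}\le\frac{J_{p'}(v)}{\theta bv}\le\frac{H_p(u)}{\theta b}+\frac{\kappa J_p(u)}{\theta bv}\le\frac{y+\eta}{1-y}.
$$
Clearing denominators gives $x\le y+\eta(1-x)$, which implies (16). ∎

**Remark 3.1** Inequality (16) has the form of Lenglart's domination inequality [16], and it has the same consequence for moments. Put $v=2\kappa u$ and integrate against $\gamma u^{\gamma-1}du$. The maximal aggregate losses then satisfy
$$
\mathbf EM_{p'}^\gamma\le\frac{2-\gamma}{1-\gamma}\,(2\kappa)^\gamma\,\mathbf EM_p^\gamma,\qquad 0<\gamma<1 .
$$

**Remark 3.2** Most of the constant in (14) comes from the covering argument, which makes the bound independent of $\theta$. By (9), the left side of (11) is also at most $bu$. Using $bu$ in place of $64J_p(u)$ throughout gives
$$
\psi_{p'}(\Lambda u)\le\psi_p(u)+\frac{14}{\theta\Lambda}\Bigl(1+\frac{\ln n}{D}\Bigr).
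$$

## 4 Sharpness of the Logarithm

### 4.1 Rectangular Tracks

In the *track model of length $\ell$* there is one type of catastrophe and $\mu=dg$. The only zone is the rectangle $[-\ell/2,\ell/2]\times[-1/2,1/2]$, and every location that is hit claims one unit. Thus $b=m\ell$.

Let $k\ge2$ be even, $m=2^k$, $D\ge1$ and $\ell=4Dm$. Identify the plane with $\mathbb C$, index the locations by $\sigma\in\{0,1\}^k$, and put
$$
p_\sigma=\sum_{l=0}^{k-1}\sigma_l2^l,\qquad p'_\sigma=4D\sum_{l=0}^{k-1}\sigma_l2^le^{\mathrm i\pi l/k}. \tag{17}
$$
The original locations are equally spaced on a line. In the new configuration each binary digit has its own direction.

**Lemma 4.1** *Configuration $p'$ is a $D$-expansion of $p$.*

**Proof.** Take $\sigma\ne\tau$ and put $\delta=\sigma-\tau$. Let $L$ be the largest index with $\delta_L\ne0$. We may assume that $\delta_L=1$. Then
$$
|p_\sigma-p_\tau|=1+\sum_{l<L}(1+\delta_l)2^l .
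$$
Projection on the direction $e^{\mathrm i\pi L/k}$ gives
$$
\frac{|p'_\sigma-p'_\tau|}{4D}\ge1+\sum_{l<L}\Bigl(1+\delta_l\cos\frac{\pi(L-l)}k\Bigr)2^l .
$$
All terms of both sums are nonnegative. Put $l_0=L-k/2$. For $l>l_0$ the cosine is nonnegative, so the term of the second sum is at least half the corresponding term of the first. If $l_0\ge0$, the term $l=l_0$ of the second sum equals $2^{l_0}$, while the terms $l\le l_0$ of the first sum add up to less than $4\cdot2^{l_0}$. Thus the second right side is at least a quarter of the first. ∎

The next lemma shows that the expanded portfolio is hit rarely. Since its expected claim is unchanged, it must be hit hard.

**Lemma 4.2** *We have $\mu\{X_{p'}>0\}\le53Db/k$.*

**Proof.** By symmetry we may take $\varphi$ uniform on $[0,\pi)$. For fixed $\varphi$, the epicenters that cause a claim form a union of parallel rectangles centered at the points $p'_\sigma$. The diameter of $p'$ is less than $\ell$, so the projection of this union on the long direction has length at most $2\ell$.

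The transverse coordinate of $p'_\sigma$ is $4D\sum_l\sigma_l2^l\sin(\pi l/k-\varphi)$. Suppose that $\pi h/k\le\varphi<\pi(h+1)/k$, where $0\le h<k$. The digits $l\le h$ move this coordinate within an interval of length at most
$$
\frac{4\pi D}k\sum_{l\le h}(h+1-l)2^l\le\frac{16\pi D\,2^h}{k}.
$$
There are $2^{k-1-h}$ choices of the other digits. The transverse projection of the union therefore has length at most
$$
2^{k-1-h}\Bigl(\frac{16\pi D\,2^h}k+1\Bigr)=m\Bigl(\frac{8\pi D}k+2^{-h-1}\Bigr).
$$
Multiplying by $2\ell$ and averaging over $h$ gives at most $2\ell m(8\pi D+1)/k\le53Db/k$. ∎

**Theorem 4.1** *In the track model of length $4Dm$, the configurations (17) satisfy, for every $\theta>0$,*
$$
\psi_p(u)\le\frac{2(1+\ln u)}{\theta u}\quad(u\ge2),\qquad
\psi_{p'}(v)\ge\frac1{1+\theta}\Bigl(1-\frac{53Dv}{\log_2m}\Bigr)\quad(v\ge0). \tag{18}
$$
*For every two locations, the covariance of their claims per unit time is no larger under $p'$ than under $p$.*

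**Proof of Theorem 4.1.** A track with orientation $\varphi$ contains at most $1+1/|\sin\varphi|$ points of $p$, and $\int X_p\,dx=b$ for each $\varphi$. Hence for $s\ge2$,
$$
H_p(s)\le b\,\mathbf P\Bigl\{|\sin\varphi|<\frac1{s-1}\Bigr\}\le\frac{2b}s .
$$
Also $H_p\le b$. Thus $J_p(u)\le2b(1+\ln u)$ for $u\ge2$, and (3) gives the first bound.

For the second, note that $H_{p'}(v)\ge b-v\,\mu\{X_{p'}>0\}$, and apply Lemma 4.2 and (2).

Finally, let $K$ be the rectangle. The covariance for two locations at distance $r$ is the average of $|K\cap(K-\xi)|$ over vectors $\xi$ of length $r$. By convexity of $K$ it is nonincreasing in $r$. ∎

Given $D$, $\Lambda$ and $\varepsilon>0$, we can choose first $\theta$ small, then $u$ large, and then $m$ large, so that $\psi_p(u)<\varepsilon$ and $\psi_{p'}(\Lambda u)>1-\varepsilon$. The insurer is then almost certainly ruined, although its reserve has been multiplied by $\Lambda$ and all distances by at least $D$.

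Theorems 3.1 and 4.1 together identify a threshold. Fix $\theta>0$. Let $\Delta(m,A,\Lambda)$ be the supremum of $\psi_{p'}(\Lambda u)-\psi_p(u)$ over all $u>0$, all models of Section 2.1 with at most $m$ locations and elongations at most $A$, and all configurations $p$ with expansions $p'$. By (2), and by letting $u\to\infty$, we have $0\le\Delta\le1/(1+\theta)$.

**Corollary 4.1** *As $n=\min\{m,A\}\to\infty$,*
$$
\Delta(m,A,\Lambda)\longrightarrow
\begin{cases}
0, & \text{if } \Lambda/\ln n\to\infty,\\[2pt]
1/(1+\theta), & \text{if } \Lambda/\ln n\to0 .
\end{cases}
$$

**Proof.** The first case follows from Theorem 3.1. In the second, use Theorem 4.1 with $D=1$ and the largest even $k$ such that $5\cdot2^k\le n$. The rectangle has elongation at most $5\cdot2^k$, so the model is admissible, and $\Lambda/k\to0$. For each fixed $u\ge2$, (18) gives
$$
\liminf\Delta\ge\frac1{1+\theta}-\frac{2(1+\ln u)}{\theta u}.
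$$
Now let $u\to\infty$. ∎

**Remark 4.1** An error term in Theorem 3.1 is necessary. In the track model of length $8m^4$, take $p_j=2m^2(j,j^2)$ and its expansion $p'_j=(4m^3j,0)$.

Any three points of $p$ span a triangle of area at least $4m^4$ with sides at most $4m^4$. They do not fit in a strip of width one, so $X_p\le2$ and $\psi_p(u)\le\rho^{u/2}$. On the other hand, if $|\sin\varphi|\le1/(8m^4)$, the epicenters whose tracks cover all of $p'$ have area at least $\ell/4$. By (2), $\psi_{p'}(m/2)\ge\rho/(32\pi m^4)$. For fixed $\theta$, the inequality $\psi_{p'}(\Lambda u)\le\psi_p(u)$ for all $u$ therefore requires $\Lambda$ of order at least $m/\ln m$.

**Remark 4.2** Isotropy cannot be omitted. Let all tracks be horizontal and of length $4m$, and let $p$ consist of $m$ points at spacing $2$ on a vertical line. Then $\psi_p(u)\le\rho^u$. Rotating $p$ by a right angle preserves all distances. After the rotation, at least half of the expected claim comes from tracks that hit all locations, so $\psi_{p'}(m/2)\ge\rho/4$.

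### 4.2 Optimal Coverages

An insurer can respond to a new configuration by changing its coverages. As in [11], let it cover a fraction $q_j\in[0,1]$ at location $j$, so that $f_j$ is replaced by $q_jf_j$. Let $b(q)$ be the resulting expected claim and $(1+\theta)b(q)$ the premium rate. For a fixed reserve $u>0$, consider the chance constraint problem
$$
V_p(\varepsilon)=\sup\{\theta b(q):\ q\in[0,1]^m,\ \psi_{p,q}(u)\le\varepsilon\}.
$$
The next statement shows that optimization does not remove the logarithm.

**Corollary 4.2** *(a) Under the assumptions of Theorem 3.1, for $\varepsilon,\delta\in(0,1)$,*
$$
V_{p'}(\varepsilon+\delta)\ge\frac{\delta}{2\kappa}\,V_p(\varepsilon).
$$
*(b) In the example of Theorem 4.1, let $\varepsilon+\delta<1/(1+\theta)$, and let $u\ge2$ satisfy $2(1+\ln u)\le\varepsilon\theta u$. Then*
$$
V_{p'}(\varepsilon+\delta)\le\frac{53Du}{\bigl(1-(1+\theta)(\varepsilon+\delta)\bigr)\log_2m}\,V_p(\varepsilon).
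$$

**Proof.** (a) Let $q$ be feasible for $p$, and put $\Lambda=2\kappa/\delta$. Then $\psi_{p',q/\Lambda}(u)=\psi_{p',q}(\Lambda u)\le\varepsilon+\delta$, and $b(q/\Lambda)=b(q)/\Lambda$.

(b) Full coverage is feasible for $p$, so $V_p(\varepsilon)=\theta b$. For $q\ne0$, Lemma 4.2 and (2) give
$$
\psi_{p',q}(u)\ge\rho\Bigl(1-\frac{53Dbu}{k\,b(q)}\Bigr).
$$
If $q$ is feasible for $p'$, the left side is at most $\varepsilon+\delta$. Solving for $b(q)$ gives the claim. ∎

## 5 Circular Catastrophes

For completeness we show that nothing is lost when severity depends only on the distance from the epicenter. The proof is a smooth form of the argument of Bezdek and Connelly [6], which moves the centers in $\mathbb R^4$ as in [4]. Related comparisons for the Gaussian profile are proved in [2], [3].

**Theorem 5.1** *Assume (i)–(iii), and let all nonempty zones be discs centered at the origin. If $p'$ is an expansion of $p$, then $H_{p'}(u)\le H_p(u)$ and $\psi_{p'}(u)\le\psi_p(u)$ for all $u\ge0$.*

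**Proof of Theorem 5.1.** By (1) it suffices to compare $H_{p'}(u)$ and $H_p(u)$ for $u>0$. As in Theorem 3.1, we may assume that the claims have the form (5).

Approximate the indicator of each disc by $\chi_e(|x-p_e|^2)$, where $\chi_e$ is smooth, nonincreasing and zero for large arguments. Approximate $(\cdot-u)^+$ by a smooth convex function $F$ with $F(0)=0$. Put $\Psi(z)=F(\sum_ec_e\chi_e(z_e))$, and denote its partial derivatives by subscripts. Then $\Psi_{eh}\ge0$ for $e\ne h$. By dominated convergence it suffices to show that
$$
\int_{\mathbb R^2}\Psi\bigl((|x-p_e|^2)_e\bigr)\,dx \tag{19}
$$
does not increase when $p$ is replaced by $p'$.

For $0\le t\le\pi/2$ define $y_e=(p_e\cos t,\,p'_e\sin t)\in\mathbb R^4$ and
$$
W(t)=-\frac1\pi\int_{\mathbb R^4}\sum_e\Psi_e(z)\,dx,\qquad z_e=|x-y_e|^2 .
$$
At $t=0$ all the points $y_e$ lie in one coordinate plane. Integrate first over the orthogonal plane in polar coordinates, and use
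$$
-\int_0^\infty\sum_e\Psi_e(z+s\mathbf 1)\,ds=\Psi(z).
$$
This shows that $W(0)$ equals (19). In the same way, $W(\pi/2)$ equals (19) for $p'$.

Differentiation gives
$$
W'(t)=\frac2\pi\sum_{e,h}\int\Psi_{eh}\,\langle x-y_h,\dot y_h\rangle\,dx .
$$
Each $\Psi_h(z)$ has compact support in $x$, so its gradient integrates to zero. That is, $\sum_e\int\Psi_{eh}\,(x-y_e)\,dx=0$. Take the inner product of this identity with $\dot y_h$, subtract it, and group the terms into unordered pairs. We obtain
$$
W'(t)=\frac2\pi\sum_{e,h}\langle y_e-y_h,\dot y_h\rangle\int\Psi_{eh}\,dx
=-\frac1\pi\sum_{\{e,h\},\,e\ne h}\Bigl(\frac d{dt}|y_e-y_h|^2\Bigr)\int\Psi_{eh}\,dx .
$$
The derivative in parentheses equals $(|p'_e-p'_h|^2-|p_e-p_h|^2)\sin2t\ge0$. Hence $W'\le0$. ∎

**Remark 5.1** Theorem 5.1 does not extend to a finite horizon $T$. Take one circular zone and two coinciding locations with unit claims, and suppose that $u+(1+\theta)bT<1$. Any claim before $T$ then causes ruin. Moving the two locations far apart doubles the frequency of claims.

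## 6 Concluding Remarks

For homogeneous, isotropic Poisson catastrophes with convex zones, larger distances guarantee safety up to a logarithmic factor in capital and a small error in the ruin probability. The order of the factor cannot be improved. For circular hazards neither the factor nor the error is needed. For elongated hazards, distances and covariances can rank two portfolios in the opposite order to their ruin probabilities. This supports the explicit simulation of catastrophe patterns advocated in [11].

The constants have not been optimized. The example of Section 4 needs a very large number of locations and serves only to establish the order of growth. We have not determined the behavior of $\Delta$ when $\Lambda/\ln n$ tends to a positive constant, and the results do not cover hazards whose intensity varies over the region.
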